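# Zero-Error Non-Adaptive Threshold Group Testing with Known Defective Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-adaptive threshold group testing when the tester owns $c<u$ extra samples that are known to be defective. A test is positive exactly when it contains at least $u$ defectives, and every defective set of size between $u$ and $d$ among $n$ items must be identified. We show that $O\big(\big(\frac{d^2\log d}{c+1}+d\sqrt{u-c}\big)\log n\big)$ tests suffice, with polynomial-time decoding once $c$ exceeds an absolute constant. For $n\ge d^2$ and $d\ge 2u$, we prove that $\Omega\big(\frac{d^2}{u}+\frac{u^2}{c+1}+d\sqrt{u-c}\,\log n\big)$ tests are necessary. In this range the bounds agree up to logarithmic factors if $u=\Omega(d)$ or $c=\Omega(u)$. For $c=u-1$, we need only $O((d^2/u+d\log u)\log n)$ tests, whereas the usual conversion to classical group testing is quadratic in $d$. If also $d^2\le n\le d^{O(1)}$ and $u\le d^{1-\epsilon}$ for a fixed $\epsilon>0$, the optimum is $\Theta(d^2/u)$.

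## I. Introduction

Group testing, which goes back to Dorfman [1], searches for at most $d$ defective items among $n$ by testing pools. A classical test reports whether its pool contains a defective. In the threshold model of Damaschke [2], taken here without a gap, it reports whether the pool contains at least $u$ defectives. We consider non-adaptive designs with zero error: all pools are fixed in advance, and one design must work for every defective set.

For classical tests and $n\ge d^2$, the number of tests is $\Omega(d^2\log n/\log d)$ [4]. Explicit designs use $O(d^2\log n)$ or $O(d^2\log_d^2 n)$ tests [5], [6], and the first bound is compatible with decoding in time $\mathrm{poly}(d,\log n)$ [7].

For threshold tests, Chen and Fu [8] gave designs with a decoder that examines all $u$-subsets of items. Cheraghchi [9] and D'yachkov et al. [10] obtained about $d^2\log n$ tests for fixed $u$. De Marco et al. [11] reached $O(d^{3/2}\log(n/d))$ tests for suitable $u$ when the number of defectives is known exactly. Bui, Kuribayashi, Cheraghchi, and Echizen [3] obtained efficient decoding by testing pools together with their complements and converting the threshold outcomes into classical ones. Bui, Chee, and Vu [12] later lowered the cost of such a conversion.

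We ask whether the conversion loses something even when it costs nothing. As Damaschke observed, adding $u-1$ known defectives to a pool turns a threshold test into a classical test. We call known defectives *controls*. They are a natural resource, since one successful run of the scheme in [3] leaves the tester with at least $u$ of them for the next population. Is conversion the best use of $u-1$ controls? And what are $c$ controls worth when they are too few for conversion?

The closest work concerns the case $c=u-1$, in which every threshold up to $u$ is available. Tran, McMorrow, and Scarlett [13] study selectable thresholds with a small error probability, where the number of tests is of order $d\log n$. For zero error, Kowalski and Pająk [14] use $\tilde O((d/\alpha)^2+d)$ pools, each reporting its number of defectives capped at $\alpha$. Spending $\alpha\le u$ tests on each pool gives $\tilde O(d^2/u+d^{3/2})$ tests. The known lower bound for counts capped at $u$ has order $(d/u)^2\log n/\log(d/u)$ as $n\to\infty$ [10], [15]. We know of no zero-error bound that exploits $0<c<u-1$ controls.

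***Contributions:*** We show that $c$ controls divide the quadratic term by $c+1$, and that the remaining cost is $d\sqrt{u-c}\,\log n$. With $u-1$ controls, the term $d^{3/2}$ above becomes nearly linear. In particular, $O(d\log d\log n)$ tests then suffice when $u=\Omega(d)$.

For $n\ge d^2$ and $d\ge2u$, we prove lower bounds that match up to logarithmic factors when $u=\Omega(d)$ or $c=\Omega(u)$. They raise $(d/u)^2$ to $d^2/u$, though without the factor that grows with $n$. They also reveal a plateau when $u=\Theta(d)$. Roughly the first $\sqrt d$ controls lower the cost from $d^2$ to $d^{3/2}$, and further controls, up to $u/2$ of them, change it by no more than logarithmic factors. Table I summarizes the bounds.

Our decoders repeatedly halve the error of an estimate, as in [17], using expander voting [16] or iterative thresholding [18]. The main new ingredient is a way to obtain the counts they need from few one-bit tests. The lower bounds use a polynomial argument related to one of Linial and Radhakrishnan [19], and an average over the unknown number of defectives, an idea also used by Bshouty [20].

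**Table I. Comparison with existing work.**

| Scheme | Controls | Number of tests $t$ | Decoding time |
|---|---|---|---|
| Cheraghchi [9] | $0$ | $O(d^2\log d\log\frac nd)$, $u$ fixed | not given |
| Bui et al. [3] | $0$ | $O\big((\frac du)^u(\frac d{d-u})^{d-u}d^3\log n\log\frac nd\big)$ | $t\cdot\mathrm{poly}(d,\log n)$ |
| Conversion [2], [7] | $u-1$ | $O(d^2\log n)$ | $\mathrm{poly}(d,\log n)$ |
| Capped counts [14] | $u-1$ | $\tilde O(d^2/u+d^{3/2})$ | polynomial |
| **Theorem 3** | $u-1$ | $O((d^2/u+d\log u)\log n)$ | $O(tn)$ |
| **Theorem 4** | any $c$ | $O\big((\frac{d^2\log d}{c+1}+d\sqrt{u-c})\log n\big)$ | $O(dtn)$ if $c$ exceeds a constant |
| **Theorem 5** ($n\ge d^2$, $d\ge 2u$) | any $c$ | $\Omega\big(\frac{d^2}u+\frac{u^2}{c+1}+d\sqrt{u-c}\log n\big)$ | any |

## II. Preliminaries

We use the following notation.

1. $n,d,u,c$: the number of items, the bound on the number of defectives, the threshold, and the number of controls. We assume $2\le u\le d<n$ and $0\le c<u$.
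2. $v=u-c$: the smallest available threshold.
3. $S\subseteq[n]$ and $\hat S$: the defective set and an estimate of it.
4. $\mathbf 1_A$ and $\mathbb 1[\cdot]$: the indicator vector of a set and the indicator of an event.

Implied constants are absolute unless stated otherwise, and $\tilde O$ hides factors polynomial in $\log n$.

### A. Problem definition

The controls are not among the $n$ items. Like any item, a control may appear in many tests but counts once in each. Adding $j$ controls to a pool lowers its threshold to $u-j$. A test is therefore a pair $(P,\tau)$ with $P\subseteq[n]$ and $\tau\in\{v,\dots,u\}$, and it is positive exactly when $|P\cap S|\ge\tau$. We call $|P\cap S|$ the *count* of $P$. Using one pool with several thresholds costs one test per threshold.

A family of tests is a *design* if distinct sets $S$ with $u\le|S|\le d$ have distinct outcome vectors. Let $T(n,d,u,c)$ be the minimum size of a design.

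### B. Sparse matrices

We identify the rows of a binary matrix with pools and its columns with items. The first result below is the standard probabilistic existence of lossless expanders.

**Theorem 1** (see [21]). *For $1\le k\le n$, there is a matrix with $n$ columns, $O(k\log n)$ rows, and constant column weight $w\ge1$ in which every set $U$ of at most $2k$ items meets at least $\frac{31}{32}w|U|$ pools.*

**Theorem 2** ([5], [6]). *For every integer $r\ge2$, there is a matrix with $n$ columns, $O(r^2\min\{\log n,\lceil\log_r n\rceil^2\})$ rows, and constant column weight $w\ge1$ in which any two items share at most $w/r$ pools.*

### C. A design without controls

For small $c$ we need a bound whose constant does not depend on $u$.

**Lemma 1.** $T(n,d,u,0)=O(d^2\log d\log n)$.

*Proof.* Draw $\theta\in[\frac1{4d},1-\frac1{4d}]$ with density proportional to $1/(\theta(1-\theta))$. The normalizing constant is $2\ln(4d-1)$. Put each item in the pool independently with probability $\theta$.

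Consider two distinct admissible sets, named so that some $j$ lies in $S\setminus S'$, and let $\sigma=|S|$. Fix the membership of all other items. If the pool contains exactly $u-1$ items of $S\setminus\{j\}$, then $j$ decides the outcome for $S$ and does not affect the outcome for $S'$. The outcomes then differ with probability at least $\theta(1-\theta)$. We have
$$\int_0^1\binom{\sigma-1}{u-1}\theta^{u-1}(1-\theta)^{\sigma-u}\,d\theta=\frac1\sigma\ge\frac1d,$$
and truncating the interval removes at most $1/(2d)$. One test thus distinguishes the sets with probability at least $1/(4d\ln4d)$. A union bound over at most $(n+1)^{2d}$ pairs completes the proof. ∎

## III. Proposed scheme

An estimate with at most $k$ errors can be improved by comparing its counts with those of $S$. For large $k$, this takes many pools, but each may be sparse or measured coarsely. For small $k$, it takes fewer pools, measured precisely. We use a separate family of tests for each scale $k$. Only the decoder is sequential.

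### A. When every threshold is available

**Theorem 3.** *Let $c=u-1$ and $r=\lceil21d/u\rceil$. There is a family of*
$$t=O\Big(\frac{d^2}{u}\min\{\log n,\lceil\log_r n\rceil^2\}+d\log u\log n\Big)$$
*tests from which every $S$ with $|S|\le d$ can be recovered in time $O(tn)$. With $O(t\log n)$ tests and random access to the columns of the design, the time is $\mathrm{poly}(d,\log n)$.*

*Proof.* For each $k=d,d/2,d/4,\dots$ with $k>8d/u$, take the matrix of Theorem 1. Test each of its pools at thresholds $1,\dots,h$, where $h=\lceil8d/k\rceil\le u$. There are $O(\log u)$ such scales, and each costs $O(d\log n)$ tests. Finally, test the matrix of Theorem 2 in the same way with $h=u$.

Call a pool *saturated* if its count is at least $h$. The outcomes reveal the count of every other pool. Start with $\hat S=\emptyset$ and process the matrices in order. In each round, simultaneously flip the membership of every item for which more than half of its pools $P$ are unsaturated and satisfy $|P\cap S|\ne|P\cap\hat S|$.

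Let $E=S\triangle\hat S$ at the start of a round. A pool containing $j$ is *clean for $j$* if it is unsaturated and misses $E\setminus\{j\}$. In such a pool, the two counts differ exactly when $j\in E$. Hence $j$ is classified correctly if more than half of its pools are clean.

Suppose $|E|\le k$ at scale $k$. We claim that at most $k/2$ items lack a clean majority. Otherwise, choose a set $B$ of $\lfloor k/2\rfloor+1$ such items. They have more than $kw/4$ incidences with pools that are not clean for them. Put $U=B\cup E$, so that $|U|\le2k$. By expansion, at most $w|U|/16\le kw/8$ incidences of $U$ belong to pools containing two or more items of $U$. The remaining unclean incidences belong to distinct saturated pools, of which there are at most $dw/h\le kw/8$. This is a contradiction.

Thus $|E|\le8d/u$ before the last round. For any $j$, at most $(8d/u)w/r$ of its pools meet $E\setminus\{j\}$. A saturated pool contains at least $u-1\ge u/2$ defectives other than $j$, so at most $(2d/u)w/r$ of the pools of $j$ are saturated. The total is less than $w/2$, and the last round returns $S$.

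For faster decoding, we use the standard bit tests [17]. For each pool and each bit position, also test the subpool of items whose index has a one in that position, at the same thresholds. If the pool is clean for $j\in E$, the subpools on which the counts differ spell out $j$. It therefore suffices to vote on at most one candidate per pool. Every item with a clean majority is still classified correctly. ∎

### B. Encoding procedure

With fewer controls, a count can be measured only while it lies between $v$ and $u$. We bring it into this range by growing the pool in steps. Jumping over a range of width $b$ is exponentially unlikely in $b$, and this is the source of the saving.

Fix $\delta=10^{-5}$ and $\eta=\delta^2/8$. Let $c_0$, and then $C$, be sufficiently large absolute integer constants. Assume $c\ge c_0$ for the rest of this section.

A *chain* is obtained by giving the items independent uniform labels $\xi_j\in[0,1]$ and setting $P(\theta)=\{j:\xi_j\le\theta\}$. A *scale* is a power of two $k$ with $1\le k<4d$. For each scale, put
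$$\lambda=\min\{u,\ 2v+c_0+\lceil d/k\rceil\},\qquad b=\min\{\lambda-v,\lfloor\lambda/2\rfloor\}.\tag{1}$$
All thresholds from $\lambda-b$ to $\lambda$ are available. If $\lambda<u$, then $b=\lfloor\lambda/2\rfloor$. If $\lambda=u$, then $c/2\le b\le c$. In both cases $b\ge c_0/2$.

A *density* is a number $p=\frac12(1+\eta/4)^{-i}$, with $i\ge1$ an integer, such that $p\ge b/(4d)$. For each scale and density, define
$$q=kp,\qquad \omega=\min\{1,q\},\qquad M=\max\{1,\sqrt q\},\qquad \Delta=1+\lfloor\delta\sqrt q\rfloor,$$
$$J=\Big\lceil\frac{\min\{\lambda,dp\}}b\Big\rceil,\qquad L=\Big\lceil\frac{C(k+d/b)\ln n}{\omega}\Big\rceil .$$
Note that $\omega M^2=q$.

*Block $(k,p)$* consists of $L$ independent chains. Its *grid* divides $[p,(1+\eta)p]$ into $J$ equal steps. For each chain and each of the $J+1$ grid points $\theta$, test $P(\theta)$ and, as in [3], its complement. Use the threshold $\lambda$ and those of $\lambda-b,\lambda-b+\Delta,\lambda-b+2\Delta,\dots$ that are below $\lambda$. The design is the union of all blocks.

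### C. The decoding procedure

The decoder tries every value $\sigma\in\{u,\dots,d\}$ for $|S|$. Given $\sigma$ and $k$, let
$$\mu=\min\{\lambda-b/2,\ \sigma-\lambda+b/2\}.$$
Then $b/2\le\mu\le\min\{\lambda,\sigma/2\}$. Let $p=p(\sigma,k)$ be the density satisfying
$$(1+\eta/4)\,\sigma p\le\mu<(1+\eta/4)^2\sigma p.\tag{2}$$
It exists because $b/(2d)\le\mu/\sigma\le1/2$.

The *working pool* at $\theta$ is $P(\theta)$ if $\mu=\lambda-b/2$, and its complement otherwise. A chain is *readable* if its working pool has a count in $[\lambda-b,\lambda)$ at some grid point. The outcomes reveal such a point and confine the count to $\Delta$ consecutive integers. If $\sigma=|S|$, they therefore give $|S\cap P(\theta)|$ with error at most $\Delta-1$.

Write $\mathrm{clip}(x)$ for the point of $[-3M,3M]$ nearest to $x$.

**Algorithm 1. Decoding with controls.** For each $\sigma=u,\dots,d$:

1. Set $\hat S=\emptyset$.
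2. For each scale $k$ in decreasing order, do the following in block $(k,p(\sigma,k))$.
   - For each readable chain $i$, obtain a grid point $\theta_i$ and an estimate $N_i$ of $|S\cap P_i(\theta_i)|$. Set
   $$g_i=\mathrm{clip}\big(N_i-|\hat S\cap P_i(\theta_i)|-\theta_i(\sigma-|\hat S|)\big).$$
   For the other chains, set $g_i=0$.
   - For each item $j$, compute
   $$\rho_j=\frac1{Lp(1-p)}\sum_{i=1}^L g_i\big(\mathbb 1[j\in P_i(p)]-p\big).$$
   - Replace $\hat S$ by $\{j:\mathbb 1[j\in\hat S]+\rho_j\ge1/2\}$.
3. If $u\le|\hat S|\le d$ and $\hat S$ reproduces all outcomes, return $\hat S$.

### D. Correctness of the decoding procedure

Fix a block $(k,p)$. It *serves* $S$ if $u\le|S|\le d$ and $p=p(|S|,k)$. Readability for $S$ always refers to $\sigma=|S|$.

**Lemma 2.** *There is an absolute constant $\beta>0$ with the following property. If the block serves $S$, a chain is unreadable for $S$ with probability at most $e^{-\beta b}$, even conditionally on the label of any one item $j$.*

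*Proof.* Let $N(\theta)=|(S\setminus\{j\})\cap P(\theta)|$. By (2) and $(1+\eta/4)^3\le1+\eta$,
$$\mathbb E N(p)\le\frac{\mu}{1+\eta/4},\qquad \mathbb E N((1+\eta)p)\ge(1+\eta/4)\mu-1 .$$
Since $\mu\ge b/2$ is large, Chernoff bounds give $N(p)<\mu\le N((1+\eta)p)$ except with probability $2e^{-\Omega(b)}$. In that case, the $\lceil\mu\rceil$-th smallest label $\theta'$ in $S\setminus\{j\}$ lies in $(p,(1+\eta)p]$.

Given $\theta'$, the larger labels are independent and uniform on $(\theta',1]$, and $1-\theta'\ge1/3$. The number of them within one grid step of $\theta'$ is binomial with mean at most $3\sigma\eta p/J\le3\eta b$. It reaches $b/4$ with probability at most $(12e\eta)^{b/4}\le e^{-b}$. Otherwise, the first grid point $\theta\ge\theta'$ satisfies
$$\mu\le|S\cap P(\theta)|<\mu+b/4+2\le\mu+b/2.$$
For either choice of working pool, the chain is then readable. ∎

Let $\mathcal Z$ be the set of vectors in $\{-1,0,1\}^n$ with at most $k$ nonzero entries. For $\mathbf z\in\mathcal Z$ and one chain, define
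$$X(\mathbf z,\theta)=\sum_j z_j(\mathbb 1[\xi_j\le\theta]-\theta),\qquad X(\mathbf z)=X(\mathbf z,p),$$
$$F(\mathbf z)=\sup_{p\le\theta\le(1+\eta)p}|X(\mathbf z,\theta)-X(\mathbf z)|,\qquad Y(\mathbf z)=\min\{1,|X(\mathbf z)|/M\}.$$
A subscript $i$ refers to chain $i$. We have
$$\mathbb E X(\mathbf z)^2\le q,\qquad \mathbb E F(\mathbf z)^2\le\delta^2q.\tag{3}$$
For the second inequality, shift the labels by $p$ modulo one. This shows that $F(\mathbf z)$ has the law of $\sup_{\theta\le\eta p}|X(\mathbf z,\theta)|$. The process $X(\mathbf z,\theta)/(1-\theta)$ is a martingale, so Doob's inequality bounds the second moment by $4\eta q/(1-\eta p)\le\delta^2q$.

A chain *separates $\mathbf z$ directly* if $|\sum_{j\in P(\theta)}z_j|\ge\Delta$ at every grid point. It *separates $\mathbf z$ by complements* if the same holds for the sum over $j\notin P(\theta)$. For $\mathbf z,\mathbf z'\in\mathcal Z$, consider the variables
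$$Z^{(1)}=\frac{\mathrm{clip}(X(\mathbf z))\,X(\mathbf z')}{3M^2},\qquad Z^{(2)}=\frac{\min\{6M,F(\mathbf z)+\Delta-1\}\,|X(\mathbf z')|}{6M^2},$$
$$Z^{(3)}=\frac{|X(\mathbf z')|}{M}\,\mathbb 1\big[|X(\mathbf z')|>M/\delta\big],\qquad Z^{(4)}=Y(\mathbf z')\,\mathbb 1[\text{the chain separates }\mathbf z'],$$
where $Z^{(4)}$ has one version for each kind of separation.

**Lemma 3.** *With probability at least $1-1/n$, every block has the following properties.*

*(i) For all $\mathbf z,\mathbf z'\in\mathcal Z$, each variable $Z$ above satisfies $|\sum_iZ_i-L\,\mathbb EZ|\le\delta\omega L$.*

*(ii) For every $S$ served by the block and every $\mathbf z\in\mathcal Z$, the sum of $Y_i(\mathbf z)$ over the chains unreadable for $S$ is at most $\delta^2\omega L$.*

Only (ii) involves all defective sets, and there the exponent gains a factor $b$.

*Proof.* (i) Write $X=X(\mathbf z')$. Each variable satisfies $|Z|\le|X|/M$. From $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{\pm X/M}\le e^{\omega}\le1+2\omega$. For $|a|\le1$,
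$$e^{aZ}-1-aZ\le a^2(e^{|Z|}-1-|Z|)\le a^2(e^{X/M}+e^{-X/M}-2).$$
Hence $\mathbb Ee^{a(Z-\mathbb EZ)}\le e^{4a^2\omega}$. Taking $a=\pm\delta/8$ bounds the failure probability by $2e^{-\delta^2\omega L/16}$. There are at most $(2n+1)^{2k}$ pairs, and $\omega L\ge Ck\ln n$.

(ii) Let $W=Y(\mathbf z)\,\mathbb 1[\text{the chain is unreadable for }S]$. We claim that $\mathbb EW\le2\omega e^{-\beta b}$. For $q\ge1$, this follows from $Y\le1$ and Lemma 2. For $q<1$, use
$$Y(\mathbf z)\le q+\sum_{j:z_j\ne0}\mathbb 1[\xi_j\le p]$$
and the conditional form of Lemma 2.

Since $0\le W\le1$, convexity gives $\mathbb Ee^{\beta bW}\le1+2\omega$. For large $c_0$, the failure probability is therefore at most
$$\exp(2\omega L-\beta b\delta^2\omega L)\le\exp(-\beta\delta^2b\omega L/2).$$
There are at most $(n+1)^d(2n+1)^k$ pairs $(S,\mathbf z)$, and $b\omega L\ge C(k+d)\ln n$.

There are $O(\log^2d)$ blocks, so a large $C$ completes both union bounds. ∎

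Fix a choice of chains with these properties. The rest of the argument is deterministic.

**Lemma 4.** *If $\sigma=|S|$ and $|S\triangle\hat S|\le k$, the round at scale $k$ leaves at most $k/2$ errors.*

*Proof.* Put $\mathbf z=\mathbf 1_S-\mathbf 1_{\hat S}$ and $g_i^0=\mathrm{clip}(X_i(\mathbf z))$. Expectations below are over a fresh chain, with the vectors held fixed. Let $X^{-j}$ be $X(\mathbf z)$ without its $j$th term. Then
$$\frac{\mathbb E\big[g^0(\mathbb 1[\xi_j\le p]-p)\big]}{p(1-p)}=\mathbb E\big[\mathrm{clip}(X^{-j}+(1-p)z_j)-\mathrm{clip}(X^{-j}-pz_j)\big]=\alpha_jz_j$$
for some $\alpha_j\in[3/4,1]$. Indeed, the difference lies between $0$ and $z_j$. It equals $z_j$ when $|X^{-j}|\le2M$, which has probability at least $3/4$ by Chebyshev's inequality.

An item misclassified after the round has $|\rho_j-z_j|\ge1/2$, and so $|\rho_j-\alpha_jz_j|\ge1/4$. Suppose there are more than $k/2$ such items. Choose $\lfloor k/2\rfloor+1$ of them, and let $\mathbf z'\in\mathcal Z$ record the signs of $\rho_j-\alpha_jz_j$ on these items. Then
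$$\sum_i g_iX_i(\mathbf z')-L\,\mathbb E[g^0X(\mathbf z')]\ \ge\ \frac k8\,Lp(1-p)\ \ge\ \frac{qL}{16}.\tag{4}$$
We bound the left side in three parts.

1. With $g_i^0$ in place of $g_i$, it is at most $3\delta qL$, by property (i) for $Z^{(1)}$.
2. On a readable chain, $|g_i-g_i^0|\le\min\{6M,F_i(\mathbf z)+\Delta-1\}$. Cauchy–Schwarz, (3), and $\Delta-1\le\delta\sqrt q$ give $6M^2\,\mathbb EZ^{(2)}\le2\delta q$. By (i), these chains add at most $8\delta qL$.
3. On an unreadable chain, $|g_i-g_i^0|\le3M$. We also have $|X(\mathbf z')|\le(M/\delta)Y(\mathbf z')+MZ^{(3)}$ and $\mathbb EZ^{(3)}\le\delta\omega$. By (i) and (ii), these chains add at most $9\delta qL$.

The total is at most $20\delta qL<qL/16$, contradicting (4). ∎

For the correct $\sigma$, Step 2 therefore ends with $\hat S=S$. It remains to exclude a wrong answer for another $\sigma$.

**Lemma 5.** *Distinct sets $S,S'$ with sizes in $[u,d]$ have distinct outcomes.*

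*Proof.* Let $\mathbf z=\mathbf 1_S-\mathbf 1_{S'}$ have $k'$ nonzero entries and sum $m$. Choose the scale with $k/2<k'\le k$, and the block at this scale that serves $S$. We first show that, for both kinds of separation,
$$\mathbb E\big[Y(\mathbf z)\,\mathbb 1[\text{the chain separates }\mathbf z]\big]\ge\omega/8000.\tag{5}$$

*Case $q>1/2$.* The variable $X=X(\mathbf z)$ has mean zero and variance $\nu=k'p(1-p)\ge q/4>1/8$. Also $\mathbb EX^4\le3\nu^2+\nu\le11\nu^2$. By Hölder's inequality, $\mathbb E|X|\ge\sqrt{\nu/11}$, so its positive and negative parts each have mean at least $\sqrt\nu/7$. The Paley–Zygmund inequality shows that each of the events $X\ge\sqrt q/28$ and $X\le-\sqrt q/28$ has probability at least $1/196$. By (3), each holds together with $F(\mathbf z)\le\sqrt q/56$ with probability at least $1/200$.

The sums of $\mathbf z$ over $P(\theta)$ and over its complement are
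$$\theta m+X(\mathbf z,\theta)\qquad\text{and}\qquad(1-\theta)m-X(\mathbf z,\theta).$$
Choose the event for which the two terms in the relevant sum do not have opposite signs. That sum is then an integer of absolute value at least $\sqrt q/56>\Delta-1$. Moreover $Y(\mathbf z)\ge1/40$, which proves (5).

*Case $q\le1/2$ and $k'\ge2$.* Here $M=\Delta=1$. At least a third of the support consists of items $j$ with $z_j\ne m$. With probability at least $(k'/3)p(1-(1+\eta)q)\ge q/15$, one such item has label at most $p$ and all other support items have labels above $(1+\eta)p$. The two sums are then $z_j$ and $m-z_j$. Both are nonzero, and $Y(\mathbf z)\ge1/2$.

*Case $k'=1$.* Here $q=p<1/2$. With probability $q$, the only relevant label is at most $p$, which gives direct separation with $Y\ge1/2$. With probability at least $1/3$, it exceeds $(1+\eta)p$, which gives separation by complements with $Y=q$.

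Now use the kind of separation that matches the working pool of $S$. By (5) and (i), the sum of $Y_i(\mathbf z)$ over separating chains is at least $(1/8000-\delta)\omega L>\delta^2\omega L$. By (ii), one of these chains is readable for $S$. At some grid point, the outcomes for $S$ confine the count of the working pool to $\Delta$ consecutive integers. The count for $S'$ differs by at least $\Delta$, so some outcome differs. ∎

### E. The decoding complexity

A round takes time $O(Ln)$ in addition to reading the outcomes of its block. For one value of $\sigma$, all rounds and the check in Step 3 take time $O(tn)$, where $t$ is the total number of tests. Algorithm 1 thus returns $S$ in time $O(dtn)$.

## IV. Complexity of proposed scheme

### A. The number of tests

**Theorem 4.** *For all $2\le u\le d<n$ and $0\le c<u$, there is a design with*
$$t=O\Big(\Big(\frac{d^2\log d}{c+1}+d\sqrt{u-c}\Big)\log n\Big)$$
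*tests. If $c\ge c_0$, where $c_0$ is an absolute constant, it can be decoded in time $O(dtn)$.*

*Proof.* For $c<c_0$, use Lemma 1. Otherwise, it remains to count the tests of Section III-B.

Write $\bar\mu=\min\{\lambda,dp\}\ge b/4$. A chain uses at most $2(J+1)(b/\Delta+2)=O(\bar\mu/M+\bar\mu/b)$ tests. Separating the cases $q\le1$ and $q>1$, we see that a block uses
$$O\Big(\Big(k+\frac db\Big)\Big(\frac{\bar\mu}{kp}+\frac{\bar\mu}{\sqrt{kp}}+\frac{\bar\mu}{b}\Big)\log n\Big)$$
tests. The densities form a geometric progression in $[b/(4d),1/2]$. Splitting the sum at $p=\lambda/d$ shows that scale $k$ costs $O(\log n)$ times
$$\Big(k+\frac db\Big)\Big(\frac dk\log\frac{2\lambda}b+\sqrt{\frac{\lambda d}k}+\frac\lambda b\log\frac{2d}\lambda\Big).\tag{6}$$
By (1), $\lambda=O(v+d/k)$, and hence $\sqrt{\lambda dk}=O(\sqrt{vdk}+d)$.

If $\lambda<u$, then $b=\Theta(\lambda)$ and $d/b=O(k)$. So (6) is $O(d+\sqrt{vdk}+k\log d)$, and these scales sum to $O(d\log d+d\sqrt v)$.

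If $\lambda=u$, then $b=\Theta(c)$. Using $u\log(2d/u)=O(d)$, we bound (6) by
$$O\Big(\Big(d+\frac{d^2}{ck}\Big)\log\frac{4u}c+\sqrt{vdk}+\frac{d^2}{c\sqrt k}+\frac{dk}c+\frac{d^2}{c^2}\Big).$$
The factor $\log(4u/c)$ is both $O(d/c)$ and $O(\log d)$. These scales therefore sum to $O(d^2\log d/c+d\sqrt v)$. Since $c<d$, this also absorbs the term $d\log d$. ∎

### B. Lower bounds

To defeat a small design, we look for a set whose count avoids one critical value in each of several pools. The next lemma lets us do so while keeping the size of the set fixed. We evaluate polynomials at sets through their indicator vectors.

**Lemma 6.** *Let $f$ be a real polynomial of degree at most $h<s$, in variables indexed by $V$, that is nonzero on some $s$-subset of $V$. Then there are $j\le h$ disjoint pairs in $V$ with the following property. Every $(s-j)$-set $R$ disjoint from the pairs can be extended, by one item from each pair, to a set on which $f$ is nonzero.*

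*Proof.* For disjoint pairs $\{a_1,b_1\},\dots,\{a_j,b_j\}$ and such a set $R$, put
$$\partial f(R)=\sum_{I\subseteq[j]}(-1)^{|I|}f\big(R\cup\{a_i:i\notin I\}\cup\{b_i:i\in I\}\big).$$
This is a finite difference of order $j$, so it vanishes when $j>h$. Choose $j\ge0$ maximal such that it is nonzero for some pairs and some $R$, and fix those pairs.

If $R$ and $R'$ differ by exchanging one item, then $\partial f(R)-\partial f(R')$ is a difference of the same form with $j+1$ pairs. It is zero by maximality. Any two choices of $R$ are connected by exchanges, so $\partial f$ is a nonzero constant. For every $R$, some term of the sum is therefore nonzero. ∎

**Lemma 7.** *Let $s\ge2$ and $n\ge s^2$. If $t$ tests with thresholds in $\{1,\dots,\gamma\}$ distinguish all $s$-subsets of $[n]$, then $t>s^2/(100\gamma)$.*

*Proof.* If $\gamma>s/4$, this follows from $t\ge\log_2\binom ns\ge s$. Otherwise, suppose that $t\gamma\le s^2/100$. Since $t\ge1$, we have $s\ge10$. Denote the tests by $(P_i,\tau_i)$.

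*Step 1: reduce the number of tests that an item can affect.* Start with $B=\emptyset$, and call test $i$ *open* if $|P_i\cap B|<\tau_i$. While some item outside $B$ belongs to more than $s/20$ open tests, add it to $B$. The quantity $\sum_i\max\{0,\tau_i-|P_i\cap B|\}$ is initially at most $t\gamma$ and falls by more than $s/20$ each time. The process therefore stops with $|B|\le s/5$.

*Step 2: remove very small pools.* Start with $U=[n]\setminus B$. While some open pool meets $U$ in at least one and at most $\gamma+1$ items, delete those items from $U$. At most $t(\gamma+1)\le s^2/50$ items are deleted.

Choose distinct $x,y\in U$ and put $V=U\setminus\{x,y\}$, so that $|V|\ge0.9s^2$. Let $I$ index the open tests containing $x$ or $y$. Then $|I|\le s/10$, and $|P_i\cap V|\ge\gamma$ for $i\in I$. Put
$$e_i=\tau_i-1-|P_i\cap B|\in\{0,\dots,\gamma-1\},\qquad s'=s-1-|B|\ge0.7s.$$
It suffices to find an $s'$-set $A\subseteq V$ with $|P_i\cap A|\ne e_i$ for all $i\in I$. Then $B\cup A\cup\{x\}$ and $B\cup A\cup\{y\}$ both have the same outcomes as $B\cup A$, a contradiction.

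*Step 3: handle the small pools.* Call $i\in I$ *small* if $|P_i\cap V|<s/2$. Start with $A=\emptyset$. While some small $i$ has $|P_i\cap A|=e_i$, add a new item of $P_i\cap V$. Such an item exists because $e_i<\gamma$. Counts only increase, so each index is treated at most once, and the process stops with $|A|\le s/10$.

The small pools cover at most $s^2/20$ items of $V$. Pad $A$ to size $s'$ with items outside them. This shows that
$$f(\mathbf z)=\prod_{i\text{ small}}\Big(\sum_{l\in P_i\cap V}z_l-e_i\Big)$$
is nonzero on some $s'$-subset of $V$.

*Step 4: include the other pools.* Multiply $f$ by the corresponding factors for the remaining $i\in I$, one at a time. Before each multiplication, Lemma 6 supplies $j\le s/10$ pairs. At least $s/2-s/5\ge\gamma$ items of $P_i\cap V$ lie outside these pairs, and $s'-j\ge\gamma$. We may thus choose $R$ to contain $\gamma$ items of $P_i$. On some extension of $R$, the old product is nonzero and the new factor is positive. The final product is therefore nonzero on an $s'$-set, which is the required $A$. ∎

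**Theorem 5.** *If $n\ge d^2$, then*
$$T(n,d,u,c)>\frac1{100}\max\Big\{\frac{d^2}u,\ \frac{u^2}{c+1}\Big\}.$$
*If also $d\ge2u$, then $T(n,d,u,c)=\Omega(d\sqrt{u-c}\,\log n)$.*

*Proof.* The first term is Lemma 7 with $s=d$ and $\gamma=u$.

For the second, consider the case $|S|=u$ singled out in [3]. The test $(P,\tau)$ is then positive exactly when $([n]\setminus P,\ u-\tau+1)$ is negative. These new thresholds lie in $\{1,\dots,c+1\}$, so Lemma 7 applies with $s=u$ and $\gamma=c+1$.

For the last bound, draw $\sigma$ uniformly from $\{\lceil d/2\rceil,\dots,d\}$ and then draw a uniform $\sigma$-set $S$. The outcomes $y_1,\dots,y_t$ determine $S$. With $H$ denoting entropy in bits,
$$\frac d4\log_2n\le H(S\mid\sigma)\le\sum_iH(y_i\mid\sigma).$$
It suffices to show that a test $(P,\tau)$ contributes $O(1/\sqrt\tau)$, because $\tau\ge u-c$.

Put $\pi=|P|/n$. Given $\sigma$, the count is hypergeometric with mean $\sigma\pi$ and obeys the binomial Chernoff bounds [22]. One of the two outcomes thus has probability at most
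$$\exp\Big(-\frac{(\sigma\pi-\tau)^2}{2\max\{\sigma\pi,\tau\}}\Big)\le\exp\big(-(\sqrt{\sigma\pi}-\sqrt\tau)^2/2\big).$$
A bit with an outcome of probability $a$ has entropy at most $2\sqrt a$. The entropy at this $\sigma$ is therefore at most $2\exp(-(\sqrt{\sigma\pi}-\sqrt\tau)^2/4)$.

If $d\pi\le\tau/4$, this is at most $2e^{-\tau/16}=O(1/\sqrt\tau)$. Otherwise, consecutive values of $\sqrt{\sigma\pi}$ differ by at least $\sqrt\tau/(4d)$. The sum over $\sigma$ is then $O(1+d/\sqrt\tau)$, and since $\tau\le d$, the average is $O(1/\sqrt\tau)$. ∎

Comparing Theorems 3, 4, and 5 gives the following.

**Corollary 1.** *Let $n\ge d^2$ and $d\ge2u$.*

1. *If $u=\Omega(d)$ or $c+1=\Omega(u)$, Theorem 4 is optimal within a factor $O(\log d\log n)$.*
2. *If $(c+1)\sqrt{u-c}=\Omega(d\log d)$, then $T(n,d,u,c)=\Theta(d\sqrt{u-c}\,\log n)$.*
3. *For fixed $a,\epsilon>0$, if $n\le d^a$ and $u\le d^{1-\epsilon}$, then $T(n,d,u,u-1)=\Theta(d^2/u)$.*

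*The implied constants depend only on those in the hypotheses.*

## V. Illustration

Table II evaluates the bounds at $u=\lfloor0.2d\rfloor$, the ratio used for the plots in [3]. We assume that $d$ is large and $n\ge d^2$.

**Table II. The optimal number of tests for $u=\lfloor0.2d\rfloor$.**

| Number of controls | $T(n,d,u,c)$ |
|---|---|
| $0\le c\le\sqrt d\log d$ | $d^2/(c+1)$, within a factor $O(\log d\log n)$ |
| $\sqrt d\log d\le c\le u/2$ | $\Theta(d^{3/2}\log n)$ |
| $u/2\le c\le u-\log^2d$ | $\Theta(d\sqrt{u-c}\,\log n)$ |
| $u-\log^2d\le c<u$ | between $\Omega(d\log n)$ and $O(d\log d\log n)$ |

The two decreases have different causes. The first controls make it easier to distinguish sets that differ in one item. The last controls permit low thresholds, whose outcomes stay informative when the number of defectives is unknown.

## VI. Conclusion

Known defectives can save more tests when they are used to vary the threshold than when they are used to imitate classical tests. For $n\ge d^2$ and $d\ge2u$, we determined the optimal number of tests up to logarithmic factors whenever $u=\Omega(d)$ or $c=\Omega(u)$.

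A polynomial gap can remain when $c\ll u\ll d$. Our designs rely on random choices, and the constants in the general scheme are far too large for practice. Explicit designs, sublinear-time decoding with fewer than $u-1$ controls, and tests with a gap are left open.
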